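# The Exact Tradeoff between Fixed-Instance and Uniform Regret in Information Provision under a Margin Condition

Claude

*Autonomous unpublished manuscript*

**Abstract**

A seller chooses which product features to show to each of $T$ customers, whose clicks follow an unknown logit model with an information overload penalty. For bounded i.i.d. customer features satisfying a margin condition, Keskin, Li and Li obtain regret of order $\sqrt T\log T$. Under the same assumptions, we design a policy with an exploration budget $R\le T^{1/3}$. Its regret is $O(T/R^2)$ uniformly over instances. If $R/\log T\to\infty$, its regret on each fixed instance is also $O(R)$. We then show that this describes all achievable guarantees, provided there are at least two customer features and the parameter box, feature radius and margin constant are large enough. A fixed-instance rate $R_T$ and a uniform rate $U_T$ are attainable together if and only if $R_T/\log T\to\infty$ and $U_T=\Omega(T^{1/3}+T/R_T^2)$. No logarithmic factor separates the upper and lower bounds. The policy needs no diversity condition or minimum gap, allows ties, and does not enumerate the displays.

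**Keywords:** information overload, contextual bandit, margin condition, regret tradeoff, pessimism.

## 1 Introduction

An extra picture or paragraph on a product page can persuade one customer and tire another. A seller can discover which is the case only by showing the material, and every unhelpful showing costs clicks. Keskin, Li and Li (henceforth KLL) model this problem with a feature-based logit in which a penalty grows with the number of displayed items. Their main theorem bounds the regret of an explore-then-commit policy by a multiple of $\sqrt T\log T$.

The seller may want two kinds of guarantee. A *uniform* guarantee covers all markets at a given horizon. A *fixed-instance* guarantee describes how losses grow in any one market as the campaign lengthens. We improve both, show that they conflict, and determine exactly which pairs of rates are possible.

### 1.1 Motivating Example

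The following informal calculation explains the conflict. Suppose that a picture appears to help no one, but that its harm is only about $\epsilon$ for a fraction $\epsilon$ of the customers. Confirming the sign of this effect takes about $\epsilon^{-2}$ showings, which cost about $1/\epsilon$ clicks. Skipping the check costs about $T\epsilon^2$ clicks if the sign is in fact reversed.

A seller who will lose only $R$ clicks must therefore leave effects smaller than $1/R$ unchecked, and so risks a loss of $T/R^2$. A single market can contain such segments at infinitely many scales, so the dilemma persists as $T$ grows. Section 4 makes this rigorous.

### 1.2 Our Setting

We keep the model and margin condition of KLL and add no assumption. Our policy first learns optimistically until it has spent a budget of order $R$. It then keeps improving its displays pessimistically, using only the clicks on displays that it already favors. Table 1 shows three choices of budget.

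**Table 1: Order of regret in $T$ under the margin condition**

| Policy | On each fixed instance | Uniformly over instances |
|---|---|---|
| KLL | $\sqrt T\log T$ | $\sqrt T\log T$ |
| $R=T^{1/3}$ | $T^{1/3}$ | $T^{1/3}$ |
| $R=T^{1/4}$ | $T^{1/4}$ | $\sqrt T$ |
| $R=\log T\log\log T$ | $\log T\log\log T$ | $T/(\log T\log\log T)^2$ |

Every budget between $T^{1/4}$ and $T^{1/3}$ improves on KLL in both columns. The fixed-instance bounds take effect after an instance-dependent horizon. For the model classes in Theorem 2, no policy has a better tradeoff, and no policy has regret $O(\log T)$ on every instance. These optimality claims concern the dependence on $T$ only.

### 1.3 Related Literature

Under a margin condition, Goldenshluger and Zeevi (2013), Bastani and Bayati (2020), Bastani et al. (2021) and Papini et al. (2021) obtain logarithmic or polylogarithmic regret. They also impose diversity conditions, under which optimal decisions are informative about the relevant parameters. The model of KLL has no such condition, and it allows a feature to be nearly useful without ever being useful. Hao et al. (2020) dispense with diversity for finitely many contexts, and Oh and Lee (2026) do so under a positive minimum gap. Bae and Lee (2026) obtain $\tilde O(\sqrt{dT})$ regret for logistic bandits without diversity.

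With a margin condition alone, the best earlier rate we know is $T^{1/3}$ times logarithmic factors, for linear rewards. It follows by optimizing the gap level in the general bound of Hamidi and Bayati (2020). One end of our tradeoff attains this rate without the logarithms, and the rest lowers the fixed-instance rate as far as possible. The closest work in spirit is Hadiji and Stoltz (2023). For finitely many arms with an unknown reward range, they find both a conflict between the two kinds of guarantee and a threshold just above $\log T$. Our rewards are binary, and the conflict comes from the customer distribution.

Several ingredients of our analysis have precedents. Quadratic uncertainty bonuses appear in Jun et al. (2017), Xu and Zeevi (2020) and Oh and Lee (2026), and coordinatewise bonuses in Dani et al. (2008). Ruan et al. (2021) and Zanette et al. (2021) design experiments from contexts alone. Agarwal et al. (2014) and Simchi-Levi and Xu (2022) compare true and estimated regret across batches. That pessimism needs coverage of only one good policy is a principle of offline learning (Jin et al. 2021). One of our lower bounds uses curvature in the manner of Rusmevichientong and Tsitsiklis (2010). The main new steps are a design whose cost has no logarithm of the batch length (Proposition 3) and a penalty schedule that secures both guarantees at once.

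## 2 Problem Formulation

Customer features $X_1,X_2,\ldots\in\mathbb R^n$ are i.i.d. with an unknown law $P_X$, and $\|X_t\|\le x_{\max}$. After seeing $X_t$, the seller picks a display $a_t\in\{0,1\}^m$ and observes a click $F_t\in\{0,1\}$. Write $\bar x=(1,x^\top)^\top$, $z(x)=\bar\Theta\bar x$, $|a|=\sum_i a_i$ and $\mu(u)=1/(1+e^{-u})$. The click probability is
$$\bar P(a;x,\bar\theta)=\mu(u(x,a)),\qquad u(x,a)=\bar\alpha\cdot\bar x+a\cdot z(x)-\beta g(|a|).$$
The function $g$ is known and increasing, with $g(0)=0$. The parameter $\bar\theta=(\bar\Theta,\bar\alpha,\beta)$ has $\beta>0$ and lies in a known compact box in $\mathbb R^d$, where $d=(n+1)(m+1)+1\ge5$.

**Assumption 1.** (MARGIN CONDITION) *For all displays $a\ne a'$ and all $\kappa>0$,*
$$P_X\big(0<|\bar P(a;X,\bar\theta)-\bar P(a';X,\bar\theta)|\le\kappa\big)\le C_*\kappa .$$

Fix $m,n,g,x_{\max},C_*$ and the box. Let $\mathcal I$ be the class of *instances* $\iota=(P_X,\bar\theta)$ that meet the conditions above. KLL also require $X$ to be centered with a positive definite covariance, and the box to contain the unit ball around $\bar\theta$. Our upper bounds do not use these requirements, and our lower-bound instances satisfy them.

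The regret of a policy $\pi$ is
$$\Delta^\pi_\iota(T)=\mathbb E\sum_{t=1}^T\Big[\max_a\bar P(a;X_t,\bar\theta)-\bar P(a_t;X_t,\bar\theta)\Big].$$
As in KLL, a policy may depend on $T$. We call a pair of sequences $R_T,U_T\ge1$ *attainable* if one policy satisfies, as $T\to\infty$,
$$\Delta^\pi_\iota(T)=O(R_T)\ \text{ for each }\iota\in\mathcal I,\qquad\text{and}\qquad\sup_{\iota\in\mathcal I}\Delta^\pi_\iota(T)=O(U_T).$$

To normalize the model, put $b^2=(m+1)(1+x_{\max}^2)+g(m)^2$, $\theta=b\bar\theta$ and
$$\phi(x,a)=b^{-1}\big(a_1\bar x^\top,\ldots,a_m\bar x^\top,\bar x^\top,-g(|a|)\big)^\top .$$
Then $u=\theta\cdot\phi$ and $\|\phi\|\le1$. Let $\mathcal B$ be the rescaled box and $S$ its diameter. Let $\nu>0$ be the minimum of $\mu'(\vartheta\cdot\phi(x,a))$ over $\vartheta\in\mathcal B$, $\|x\|\le x_{\max}$ and all $a$.

The *gap* of a display is $\delta(x,a)=\max_{a'}u(x,a')-u(x,a)$. Its one-period regret lies between $\nu\delta(x,a)$ and $\delta(x,a)/4$. Let $\delta_+(x)$ be the smallest positive gap at $x$, or $\infty$ if there is none.

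**Proposition 1.** (SMALL GAPS) *On every instance, $P_X(\delta_+(X)\le s)\le Ls$ for all $s\ge0$, with $L=4^mC_*$. If $g$ is convex, one may take $L=m^2C_*$.*

Our bounds use three constants that are common to the whole class:
$$K=2S^2+8d/\nu^2,\qquad D=4d\log(16d),\qquad A=(1+L)d^2K^2 .$$
All proofs are in the appendices.

## 3 Designing Optimistic-Then-Pessimistic Policies

The policy works in batches and fits the model to each batch separately. Write $\phi_t=\phi(X_t,a_t)$. After batch $k$, it computes $G_k=I+\sum_{t\in\text{batch }k}\phi_t\phi_t^\top$. It also computes an estimate $\hat\theta_k\in\mathcal B$ whose log-likelihood on that batch is within $1$ of the maximum over $\mathcal B$. Define
$$w_G(x,a)=\phi(x,a)^\top G^{-1}\phi(x,a),\qquad w_k=w_{G_k},\qquad Z_k=(\hat\theta_k-\theta)^\top G_k(\hat\theta_k-\theta).$$
Let $\hat u_k=\hat\theta_k\cdot\phi$, and let $\hat\delta_k$ be the gap computed from $\hat u_k$. By the Cauchy–Schwarz inequality,
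$$|\hat u_k(x,a)-u(x,a)|\le\sqrt{Z_k\,w_k(x,a)}. \tag{1}$$

**Proposition 2.** (ESTIMATION ERROR) *Suppose that the displays in batch $k$ do not depend on the clicks in that batch. Then $\mathbb EZ_k^2\le K^2$, and $\mathbb P(Z_k>Ks)\le e^{-s}$ for all $s\ge1$.*

The first $k_*=\lfloor\log_2R\rfloor$ batches are for learning. For a positive definite $G$, let $v_1,\ldots,v_d$ be the columns of the Cholesky factor of $G^{-1}$, and set $\omega_G(x,a)=\max_l(v_l\cdot\phi(x,a))^2$. Then $w_G/d\le\omega_G\le w_G$, and $\omega_G$ is easy to optimize over displays.

Learning batch $k$ consists of blocks $i=0,\ldots,3k$, where block $i$ has $2^i$ periods. In block $i$ the seller shows
$$a_t\in\arg\max_a\big\{\hat u_{k-1}(X_t,a)+\lambda_i\,\omega_{V_t}(X_t,a)\big\},\qquad\lambda_i=2^i4^{-k}. \tag{2}$$
Here $V_t$ is $I$ plus the sum of $\phi_s\phi_s^\top$ over the earlier periods of the batch. The uncertainty left at the end of the batch is measured by
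$$e_k(x)=\max_a\big\{2^kw_k(x,a)/d-\hat\delta_{k-1}(x,a)\big\}\ge0,\qquad\bar e_k=\int e_k\,dP_X .$$

**Proposition 3.** (COST OF EXPERIMENTATION) *For $1\le k\le k_*$,*
$$\mathbb E\sum_{t\in\text{batch }k}\hat\delta_{k-1}(X_t,a_t)\le2D\,2^k\qquad\text{and}\qquad\mathbb E\bar e_k\le D\,4^{-k}.$$

The remaining batches are for earning. A *rule* is a measurable map $\psi$ from customer features to displays, and its loss is $r(\psi)=\int\delta(x,\psi(x))\,dP_X$. The first rule $\psi_{k_*}$ maximizes $\hat u_{k_*}(x,\cdot)$. Batch $k>k_*$ applies $\psi_{k-1}$ to $8^k$ customers. If $\mathcal D_k$ is the set of displays shown in that batch, the next rule is
$$\psi_k(x)\in\mathop{\arg\max}_{a\in\mathcal D_k\cup\{\psi_{k-1}(x)\}}\Big\{\hat u_k(x,a)-\frac{w_k(x,a)}{\tau_k}\Big\},\qquad\tau_k=2^{k_*}4^{-k}+8^{-k/2}. \tag{3}$$
The first term of $\tau_k$ prevents the penalty from undoing what was learned. The second term eventually dominates and allows convergence at the parametric rate. That convergence rests on the next result, which holds even if optimal displays are tied or fail to identify $\theta$.

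**Proposition 4.** (COVERAGE) *Every instance admits an $\eta>0$ with the following property. Let $k>k_*$ and $N=8^k$, and condition on a history before batch $k$ with $r(\psi_{k-1})\le\eta$. Then, except with probability at most*
$$p(N)=2d^2e^{-N\eta^2/(8d^2)}+\eta^{-1}e^{-\eta N},$$
*for $P_X$-almost every $x$ some $a\in\mathcal D_k$ has $\delta(x,a)=0$ and $w_k(x,a)\le2/(\eta N)$.*

Algorithm 1 collects these steps. All ties are broken in a fixed order.

**Theorem 1.** (REGRET) *Let $T\ge2$ and $1\le R\le T^{1/3}$, and let $\pi$ be the LOEP policy with budget $R$. There is a numerical constant $C$ such that, for every $\iota\in\mathcal I$:*

*(i) $\Delta^\pi_\iota(T)\le CA\,T/R^2$.*

*(ii) $\Delta^\pi_\iota(T)\le CA\,R$ whenever $R\ge M_\iota\log T$. The finite constant $M_\iota$ depends on the instance but not on $T$ or $R$.*

*Apart from $O(\log T)$ concave likelihood maximizations, the policy uses a number of arithmetic operations polynomial in $m$, $n$ and $T$.*

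---

**Algorithm 1** (LOEP policy: Learning Optimistically, Earning Pessimistically)

INPUT: budget $R$. Set $k_*=\lfloor\log_2R\rfloor$ and choose any $\hat\theta_0\in\mathcal B$. Stop after $T$ customers.

(Learning) For $k=1,\ldots,k_*$: run blocks $i=0,\ldots,3k$ according to (2), then compute $G_k$ and $\hat\theta_k$.

(Transition) Let $\psi_{k_*}(x)$ maximize $\hat u_{k_*}(x,\cdot)$.

(Earning) For $k=k_*+1,k_*+2,\ldots$: apply $\psi_{k-1}$ to $8^k$ customers, compute $G_k$ and $\hat\theta_k$, and define $\psi_k$ by (3).

---

The policy does not need to know $C_*$, $P_X$ or $\eta$. For convex $g$, the constant $A$ is polynomial in $m,n,C_*,S$ and $1/\nu$, whereas the bound of KLL carries an explicit factor $2^m$. The quantity $1/\nu$ can itself be exponential in the range of the utilities.

## 4 Limits on the Performance of Any Policy

The tradeoff in Theorem 1 is shared by all policies, including randomized policies and policies that know $P_X$.

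**Theorem 2.** (ATTAINABLE RATES) *Let $m\ge1$ and $n\ge2$. There are a cube $\mathcal C\subset\mathbb R^d$ and a constant $C_0$, depending only on $m,n,g$, for which the following holds. Suppose that the parameter box contains $\mathcal C$, $x_{\max}\ge\sqrt n$ and $C_*\ge C_0$. Then sequences $R_T,U_T\ge1$ are attainable if and only if*
$$\frac{R_T}{\log T}\to\infty\qquad\text{and}\qquad\liminf_{T\to\infty}\frac{U_T}{T^{1/3}+T/R_T^2}>0. \tag{4}$$
*The LOEP policy with budget $\min\{R_T,T^{1/3}\}$ attains every such pair.*

No regularity of the sequences is required. In particular, the minimax regret is of order exactly $T^{1/3}$, and a seller who insists on uniform regret $O(\sqrt T)$ can guarantee $O(T^{1/4})$ on each instance but no smaller order.

The second condition in (4) is proved with a customer distribution that has segments at many scales. A conflict also arises for the uniform distribution on a ball, where the proof gives $U_T=\Omega(T/R_T^{(n+3)/2})$.

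## 5 Concluding Remark

Under the margin condition, a single budget parameter traces the best combinations of fixed-instance and uniform regret, up to factors that do not depend on $T$. We have not determined the optimal dependence on $m$, $n$ and $\nu$. The threshold $M_\iota$ comes from a compactness argument and is not explicit. It would also be useful to find the exact tradeoff for a prescribed customer distribution.

## References

Abbasi-Yadkori, Y., Pál, D., and Szepesvári, C. (2011). Improved algorithms for linear stochastic bandits. *NeurIPS*.

Agarwal, A., Hsu, D., Kale, S., Langford, J., Li, L., and Schapire, R. (2014). Taming the monster: A fast and simple algorithm for contextual bandits. *ICML*.

Bae, S. and Lee, D. (2026). Logistic bandits with $\tilde O(\sqrt{dT})$ regret without context diversity assumptions. arXiv:2604.22161.

Bastani, H. and Bayati, M. (2020). Online decision making with high-dimensional covariates. *Operations Research*, 68(1).

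Bastani, H., Bayati, M., and Khosravi, K. (2021). Mostly exploration-free algorithms for contextual bandits. *Management Science*, 67(3).

Dani, V., Hayes, T., and Kakade, S. (2008). Stochastic linear optimization under bandit feedback. *COLT*.

Goldenshluger, A. and Zeevi, A. (2013). A linear response bandit problem. *Stochastic Systems*, 3(1).

Hadiji, H. and Stoltz, G. (2023). Adaptation to the range in $K$-armed bandits. *Journal of Machine Learning Research*, 24.

Hamidi, N. and Bayati, M. (2020). A general theory of the stochastic linear bandit and its applications. arXiv:2002.05152.

Hao, B., Lattimore, T., and Szepesvári, C. (2020). Adaptive exploration in linear contextual bandit. *AISTATS*.

Jin, Y., Yang, Z., and Wang, Z. (2021). Is pessimism provably efficient for offline RL? *ICML*.

Jun, K.-S., Bhargava, A., Nowak, R., and Willett, R. (2017). Scalable generalized linear bandits: Online computation and hashing. *NeurIPS*.

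Keskin, N. B., Li, C., and Li, M. Information provision with information overload. Manuscript.

Lattimore, T. and Szepesvári, C. (2020). *Bandit Algorithms*. Cambridge University Press.

Oh, M. and Lee, H. (2026). Linear contextual bandits with quasi-optimism. arXiv:2612.09742.

Papini, M., Tirinzoni, A., Restelli, M., Lazaric, A., and Pirotta, M. (2021). Leveraging good representations in linear contextual bandits. *ICML*.

Ruan, Y., Yang, J., and Zhou, Y. (2021). Linear bandits with limited adaptivity and learning distributional optimal design. *STOC*.

Rusmevichientong, P. and Tsitsiklis, J. N. (2010). Linearly parameterized bandits. *Mathematics of Operations Research*, 35(2).

Simchi-Levi, D. and Xu, Y. (2022). Bypassing the monster: A faster and simpler optimal algorithm for contextual bandits under realizability. *Mathematics of Operations Research*, 47(3).

Xu, Y. and Zeevi, A. (2020). Upper counterfactual confidence bounds: A new optimism principle for contextual bandits. arXiv:2007.07876.

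Zanette, A., Dong, K., Lee, J., and Brunskill, E. (2021). Design of experiments for stochastic contextual linear bandits. *NeurIPS*.

## Appendix A: Proofs of the Propositions

We use two standard facts. Let $V_1\succeq I$, $V_{t+1}=V_t+\phi_t\phi_t^\top$ and $\ell_t=\phi_t^\top V_t^{-1}\phi_t\in[0,1]$. The first fact is the elliptical potential inequality (see Abbasi-Yadkori et al. 2011):
$$\sum_{t=1}^N\ell_t\le2\log\frac{\det V_{N+1}}{\det V_1}\le2d\log\Big(1+\frac1d\sum_{t=1}^N\phi_t^\top V_1^{-1}\phi_t\Big). \tag{5}$$
It follows from $\det V_{t+1}=(1+\ell_t)\det V_t$ and the AM–GM inequality for eigenvalues.

Second, if $h_t$ is adapted and $0\le h_t\le\ell_t$, then with probability at least $1-e^{-s}$,
$$\sum_{t=1}^N\mathbb E_{t-1}h_t\le2\sum_{t=1}^Nh_t+2s\le4d\log(1+N)+2s. \tag{6}$$
Here $\mathbb E_{t-1}$ conditions on the history before $X_t$ arrives. Indeed, $\mathbb E_{t-1}e^{-h_t}\le1-\frac12\mathbb E_{t-1}h_t$, so $\exp\sum_t(\frac12\mathbb E_{t-1}h_t-h_t)$ is a supermartingale, and Markov's inequality applies.

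**Proof of Proposition 1.** Since $\mu$ is strictly increasing and $\frac14$-Lipschitz, each fixed pair of displays satisfies $P_X(0<|u(X,a)-u(X,a')|\le s)\le C_*s/4$. A union bound proves the first claim.

Now let $g$ be convex. We claim that every suboptimal display can be strictly improved by one swap, addition or deletion. If no swap improves $a$, then $a$ contains the $|a|$ largest scores $z_i(x)$. The sum of the $c$ largest scores minus $\beta g(c)$ is concave in $c$ and is not maximal at $c=|a|$. Hence an addition or deletion improves $a$.

If $a$ has gap $\delta_+(x)$, the improved display is optimal. So a finite $\delta_+(x)$ equals one of
$$|z_i(x)-z_j(x)|,\qquad|z_i(x)-\beta(g(c)-g(c-1))|,\qquad i,j,c\in\{1,\ldots,m\}.$$
Each of these at most $2m^2$ functions is the absolute utility difference of a fixed pair of displays. A union bound finishes the proof. ∎

**Proof of Proposition 2.** Condition on the earlier history and on all customer features in the batch. The displays are then fixed and the clicks are independent. Drop the index $k$, and put $v=\hat\theta-\theta$, $\xi=\sum_t(F_t-\mu(\theta\cdot\phi_t))\phi_t$ and $\Xi=\xi^\top G^{-1}\xi$.

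Taylor's theorem for the log-likelihood on the convex set $\mathcal B$ gives $-1\le\xi\cdot v-\frac\nu2v^\top(G-I)v$. Thus $Z\le S^2+2/\nu+(2/\nu)\sqrt{Z\Xi}$, which implies
$$Z\le2S^2+4(1+\Xi)/\nu^2 .$$
Hoeffding's lemma gives $\mathbb Ee^{y\cdot\xi}\le e^{y^\top Gy/8}$ for every $y$. Set $y=\sqrt2\,G^{-1/2}\chi$ and average over an independent standard Gaussian vector $\chi$. This yields $\mathbb Ee^{\Xi}\le\mathbb Ee^{\|\chi\|^2/4}=2^{d/2}$, so $\mathbb P(\Xi>d+s)\le e^{-s}$ for $s\ge0$. The two claims follow from $\|1+\Xi\|_{L^2}\le1+d+\sqrt2\le2d$ and from $1+d+s\le2ds$ for $s\ge1$. ∎

**Proof of Proposition 3.** Write $\hat\delta=\hat\delta_{k-1}$ and $\ell_t=w_{V_t}(X_t,a_t)$, and define
$$h_i(V,x)=\max_a\{w_V(x,a)/d-\hat\delta(x,a)/\lambda_i\}.$$
This function is nonnegative and nonincreasing in $V$. For $t$ in block $i$, the choice (2) and the bounds $w/d\le\omega\le w$ give
$$h_i(V_t,X_t)+\hat\delta(X_t,a_t)/\lambda_i\le\ell_t. \tag{7}$$
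Let $V^{(i)}$ be the matrix at the end of block $i$, and set
$$\sigma_i=\mathbb E\sum_{t\in\text{block }i}\ell_t,\qquad c_i=\mathbb E\sum_{t\in\text{block }i}\hat\delta(X_t,a_t),\qquad H_i=\mathbb E\int h_i(V^{(i)},x)\,dP_X .$$
The feature $X_t$ is independent of the past, and $V_t\preceq V^{(i)}$. Summing (7) therefore gives
$$2^iH_i+c_i/\lambda_i\le\sigma_i. \tag{8}$$

For $t$ in block $i+1$, the definition of $h_i$ gives
$$w_{V^{(i)}}(X_t,a_t)/d\le h_i(V^{(i)},X_t)+\hat\delta(X_t,a_t)/\lambda_i .$$
Summed over that block, the right side has expectation $2^{i+1}H_i+2c_{i+1}/\lambda_{i+1}\le2\sigma_i+2\sigma_{i+1}$. Applying (5) to block $i+1$, and then Jensen's inequality, we obtain
$$\sigma_{i+1}\le2d\log(1+2\sigma_i+2\sigma_{i+1}).$$

Let $\sigma=\max_i\sigma_i$. Since $\sigma_0\le1$, either $\sigma\le1$ or $\sigma\le2d\log(1+4\sigma)$. The tangent to the logarithm at $16d$ gives $2d\log(1+4\sigma)\le2d\log(16d)+\sigma/2$. In both cases $\sigma\le D$.

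By (8), $\sum_ic_i\le D\sum_i\lambda_i\le2D\,2^k$. Finally, $\lambda_{3k}=2^k$ implies $e_k=2^kh_{3k}(G_k,\cdot)$, and (8) with $i=3k$ gives $\mathbb E\bar e_k\le D4^{-k}$. ∎

**Proof of Proposition 4.** Write $\phi_\psi=\phi(X,\psi(X))$, and let $\Pi_W$ be the orthogonal projection onto a subspace $W$. We first show that, for some $\eta>0$, every rule with $r(\psi)\le\eta$ admits a subspace $W$ and a set $\mathcal D$ of displays such that:

(a) $\mathbb E[\phi_\psi\phi_\psi^\top\mathbf 1\{\phi_\psi\in W\}]\succeq\eta\Pi_W$;

(b) $P_X(\psi(X)=a)\ge\eta$ for all $a\in\mathcal D$;

(c) for almost every $x$, some $a\in\mathcal D$ has $\delta(x,a)=0$ and $\phi(x,a)\in W$.

Suppose not. For each $j$, let $\psi^j$ be a counterexample for $\eta=1/j$. Along a subsequence, each of the finitely many indicators $\mathbf 1\{\psi^j(\cdot)=a\}$ converges weakly in $L^2(P_X)$ to a function $p_a$. The limits satisfy $p_a\ge0$, $\sum_ap_a=1$ and $\sum_a\mathbb E[p_a(X)\delta(X,a)]=0$. Put
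$$\Sigma=\sum_a\mathbb E\big[p_a(X)\phi(X,a)\phi(X,a)^\top\big],\qquad W=\operatorname{range}\Sigma,\qquad\mathcal D=\{a:\mathbb Ep_a(X)>0\}.$$
For almost every $x$, any $a$ with $p_a(x)>0$ is optimal, belongs to $\mathcal D$, and has $\phi(x,a)\perp\ker\Sigma$. So (c) holds.

With this fixed $W$, weak convergence shows that the matrices in (a) for $\psi^j$ tend to $\Sigma$. They all vanish on $W^\perp$, and $\Sigma$ is positive definite on $W$. Likewise, the probabilities in (b) have positive limits. Thus (a) and (b) hold for $\psi^j$ with $\eta=1/j$ when $j$ is large, a contradiction.

Now take $W$ and $\mathcal D$ for the rule $\psi_{k-1}$. By (b), $|\mathcal D|\le1/\eta$, and $\mathcal D\subseteq\mathcal D_k$ except with probability $\eta^{-1}e^{-\eta N}$. By Hoeffding's inequality, all entries of the empirical version of the matrix in (a) are within $\eta/(2d)$ of their means, except with probability $2d^2e^{-N\eta^2/(8d^2)}$. The deviation matrix then has operator norm at most $\eta/2$, and it vanishes on $W^\perp$. Hence $G_k\succeq(\eta N/2)\Pi_W$.

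For the display in (c), $\phi\phi^\top\preceq\Pi_W\preceq2G_k/(\eta N)$. This gives $w_k(x,a)\le2/(\eta N)$. ∎

## Appendix B: Proof of Theorem 1

The symbol $\lesssim$ hides numerical constants only. Let $\varepsilon=2^{-k_*}\in[1/R,2/R]$ and $\bar k=\lceil\log_8T\rceil\ge k_*$. For the analysis, continue the policy to the end of batch $\bar k$. These batches cover the horizon, and each has at most $16T$ periods. Proposition 2 applies to all of them.

**Step 1: The learning stage.** For $0\le k\le k_*$, define
$$\rho_k(x)=\max_a\big\{|\hat\delta_k(x,a)-\delta(x,a)|-\delta(x,a)/2\big\}\ge0 .$$
Then $\rho_0\le2S$. For $k\ge1$ we have $w_k\le d\,2^{-k}(\hat\delta_{k-1}+e_k)$ and $\hat\delta_{k-1}\le\frac32\delta+\rho_{k-1}$. By (1) and the AM–GM inequality,
$$|\hat u_k-u|\le\frac{\hat\delta_{k-1}+e_k}{16}+4dZ_k2^{-k}\le\frac\delta2+q,\qquad q(x):=\frac{\rho_{k-1}(x)+e_k(x)}{16}+4dZ_k2^{-k}.$$
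Every display therefore has $\hat u_k\le\max_au+q$, and an optimal display has $\hat u_k\ge\max_au-q$. So $|\max_a\hat u_k-\max_au|\le q$, and
$$\rho_k\le2q=(\rho_{k-1}+e_k)/8+8dZ_k2^{-k}.$$
Iterating gives $\rho_k(x)\le\gamma_k(x)+\zeta_k$, where
$$\gamma_k(x)=2S\,8^{-k}+\sum_{l=1}^k8^{l-k-1}e_l(x),\qquad\zeta_k=8d\sum_{l=1}^k8^{l-k}2^{-l}Z_l. \tag{9}$$

In particular, $\delta/2\le\hat\delta_k+\gamma_k+\zeta_k$. Treating the cases $\delta>4\zeta_k$ and $0<\delta\le4\zeta_k$ separately, we get
$$\delta(x,a)\le4\hat\delta_k(x,a)+4\gamma_k(x)+4\zeta_k\mathbf 1\{\delta_+(x)\le4\zeta_k\}. \tag{10}$$
By Proposition 1, the last two terms integrate to at most
$$\Gamma_k:=4\int\gamma_k\,dP_X+16L\zeta_k^2 .$$
Proposition 3 gives $\mathbb E\int\gamma_k\,dP_X\le(2S+D)4^{-k}$. Proposition 2 and Minkowski's inequality give $\|\zeta_k\|_{L^2}\le11dK2^{-k}$. Hence $\mathbb E\Gamma_k\lesssim A4^{-k}$.

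Apply (10) with index $k-1$ to the customers in batch $k$, and use Proposition 3. The regret of the learning stage is at most
$$\sum_{k=1}^{k_*}\big(8D\,2^k+2\cdot8^k\,\mathbb E\Gamma_{k-1}\big)\lesssim AR. \tag{11}$$
Write $r_k=r(\psi_k)$. Since $\hat\delta_{k_*}(x,\psi_{k_*}(x))=0$, (10) also gives $r_{k_*}\le\Gamma_{k_*}$.

**Step 2: One earning update.** Let $k>k_*$. By (1), $|\hat u_k-u|\le w_k/\tau_k+Z_k\tau_k/4$. Comparing the maximizer in (3) with any $a\in\mathcal D_k\cup\{\psi_{k-1}(x)\}$ yields
$$\delta(x,\psi_k(x))\le\delta(x,a)+2w_k(x,a)/\tau_k+Z_k\tau_k/2. \tag{12}$$
By Proposition 1 and Markov's inequality, the set where $\psi_k$ is suboptimal has probability at most $\inf_{s>0}(Ls+r_k/s)=2\sqrt{Lr_k}$. Integrate (12) over this set with $a=\psi_{k-1}(x)$. With $Q_k=\int w_k(x,\psi_{k-1}(x))\,dP_X$, we obtain
$$r_k\le r_{k-1}+2Q_k/\tau_k+Z_k\tau_k\sqrt{Lr_k}.$$
For nonnegative numbers, $y^2\le p+qy$ implies $y\le\sqrt p+q$. Therefore
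$$\sqrt{r_k}\le\sqrt{\Gamma_{k_*}}+\sum_{l=k_*+1}^k\Big(\sqrt{2Q_l/\tau_l}+\sqrt L\,Z_l\tau_l\Big). \tag{13}$$
Summing geometric series in (3) gives
$$\sum_{l>k_*}\tau_l\le\varepsilon,\qquad\sum_{l>k_*}(8^l\tau_l)^{-1/2}\le\sum_{l>k_*}(\varepsilon2^{-l})^{1/2}\le3\varepsilon. \tag{14}$$

**Step 3: The uniform bound.** Given the earlier history, the $N=8^k$ vectors $\phi_t$ in earning batch $k$ are i.i.d. Add an independent copy $\phi'$, and put $G'=G_k+\phi'\phi'^\top$ and $w=\phi'^\top G_k^{-1}\phi'\le1$.

The $N+1$ quantities $\phi^\top(G')^{-1}\phi$ are exchangeable and sum to at most $d$. The one corresponding to $\phi'$ equals $w/(1+w)\ge w/2$. Hence $\mathbb EQ_k=\mathbb Ew\le2d\,8^{-k}$.

Taking $L^2$ norms in (13) and using (14) now gives $\mathbb Er_k\lesssim A\varepsilon^2$ for all $k\ge k_*$. With (11), the total regret is $\lesssim A(R+T/R^2)$. Since $R^3\le T$, this proves (i).

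**Step 4: The fixed-instance bound.** Put $\Lambda=4d\log(1+16T)+4\log T$. Each of the following inequalities fails with probability at most $T^{-2}$:
$$Z_k\le2K\log T\quad(k\le\bar k),\qquad\bar e_k\le\Lambda4^{-k}\quad(k\le k_*),\qquad Q_k\le\Lambda8^{-k}\quad(k_*<k\le\bar k). \tag{15}$$
The first follows from Proposition 2. For the second, apply (6) to the last block of batch $k$ with $h_t=h_{3k}(V_t,X_t)$. This is allowed by (7), and $\mathbb E_{t-1}h_t\ge2^{-k}\bar e_k$ because $V_t\preceq G_k$. For the third, apply (6) to batch $k$ with $h_t=\ell_t$, noting that $\mathbb E_{t-1}\ell_t\ge Q_k$ for the same reason.

Suppose that $R\ge M\log T$. When all of (15) hold, (9), (13) and (14) give
$$r_k\lesssim A\varepsilon^2\log^2T\le4A/M^2\qquad(k_*\le k\le\bar k).$$
Choose $M$ so large that this forces $r_k\le\eta$, with $\eta$ from Proposition 4. Every earning batch has $8^k\ge R\ge M\log T$. After enlarging $M$, we therefore also have $p(8^k)\le T^{-2}$ for all $T\ge2$.

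Let $\mathcal G$ be the event that (15) holds and that the conclusion of Proposition 4 holds for all $k_*<k\le\bar k$. For each such $k$, the probability that $r_{k-1}\le\eta$ while that conclusion fails is at most $T^{-2}$. Thus $\mathbb P(\mathcal G^c)\le3\bar k/T^2\le3/T$.

On $\mathcal G$, use (12) with the optimal display supplied by Proposition 4. Since $\tau_k\ge8^{-k/2}$, almost every $x$ satisfies
$$\delta(x,\psi_k(x))\le q_k:=4\eta^{-1}8^{-k/2}+Z_k\tau_k/2 .$$
Proposition 1 then gives $r_k\le Lq_k^2$. Off $\mathcal G$ we use $r_k\le2\|\theta\|$. For $k_*<k\le\bar k$, it follows that
$$\mathbb Er_k\lesssim L(\eta^{-2}+K^2)8^{-k}+LK^24^{k_*}16^{-k}+\|\theta\|/T .$$

The earning stage has regret at most $\sum_{k=k_*}^{\bar k-1}8^{k+1}\mathbb Er_k$. The term $k=k_*$ is $\lesssim AR$ by Step 1. Summing the other terms and adding (11), we get
$$\Delta^\pi_\iota(T)\lesssim AR+L(\eta^{-2}+K^2)\log T+\|\theta\| .$$
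A final enlargement of $M$ makes the last two terms at most $AR$. This proves (ii).

**Step 5: Computation.** In (2), fix the index $l$ in the definition of $\omega$ and the cardinality $|a|=c$. The remaining problem is to maximize $p\cdot a+\lambda(q\cdot a+q_0)^2$, for some $p,q\in\mathbb R^m$ and $q_0\in\mathbb R$.

Let $a^\circ$ be a solution and put $s=2\lambda(q\cdot a^\circ+q_0)$. A convex function lies above its tangent, so every maximizer of $(p+sq)\cdot a$ subject to $|a|=c$ is also a solution. The lines $s\mapsto p_i+sq_i$ cut the real axis into at most $\binom m2+1$ closed intervals, on each of which one ordering of the lines is valid. It suffices to test the top $c$ indices in each of these orderings. So (2) is solved by testing $O(dm^3)$ displays.

The display $\psi_{k_*}(x)$ is found by sorting the estimated scores and testing each cardinality. Evaluating (3) recursively involves $O(\log T)$ batches, with at most $T+1$ candidates in each. ∎

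## Appendix C: Proof of Theorem 2

**Sufficiency.** Assume (4), and let $R=\min\{R_T,T^{1/3}\}$. Then $R/\log T\to\infty$, so Theorem 1(ii) gives regret $O(R_T)$ on each instance. Theorem 1(i) gives uniform regret $O(\max\{T/R_T^2,T^{1/3}\})=O(U_T)$.

**A family of instances.** Write $y=1-x_1$ and $Y_t=1-X_{t,1}$. The *base parameter* is
$$\bar\alpha=0,\qquad\beta=3,\qquad z_1(x)=3g(1)-4y,\qquad z_i(x)=-4^i(1+y)\quad(i\ge2).$$
Let $\mathcal C$ be the cube of half-width $2$ around it. The *alternative $v$* adds to $z_1$ an affine function $v(x)$ whose coefficients lie in $[-1,1]$.

We use uniform distributions on symmetric subsets of $[-1,1]^n$ whose volume is bounded below by a positive constant depending only on $n$. For any parameter in $\mathcal C$ and any $a\ne a'$, let $j$ be the last coordinate in which $a$ and $a'$ differ. The coefficient of $x_1$ in $u(x,a)-u(x,a')$ has absolute value at least $4^j-2-\sum_{i<j}(4^i+2)\ge2$. Also, $\mu'$ is bounded below on the bounded range of these utilities. Assumption 1 therefore holds throughout $\mathcal C$ with a constant $C_0=C_0(m,n,g)$, and all the instances below belong to $\mathcal I$.

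Under the base parameter and the alternatives, features $i\ge2$ are always harmful. The best display with $a_1=0$ has utility $0$. The best display with $a_1=1$ has utility $-4y$ under the base parameter and $v(x)-4y$ under alternative $v$.

Fix a policy and a distribution, and let $\Delta_0$ and $\Delta_v$ be the corresponding regrets at horizon $T$. Then
$$\Delta_0\ge4\nu\,\mathbb E_0\sum_{t=1}^Ta_{t,1}Y_t. \tag{16}$$
Two Bernoulli laws whose logits differ by $s$ have Kullback–Leibler divergence at most $s^2/8$. By the chain rule, the laws of the history satisfy
$$\mathrm{KL}(\mathbb P_0\|\mathbb P_v)\le J:=\tfrac18\,\mathbb E_0\sum_{t=1}^Ta_{t,1}v(X_t)^2 .$$

Suppose that $4y\ge\kappa$ and $v(x)-4y\ge\kappa$ on a set $B$. The Bretagnolle–Huber inequality states that $P(E)+Q(E^c)\ge\frac12e^{-\mathrm{KL}(P\|Q)}$ for every event $E$ (Lattimore and Szepesvári 2020, Theorem 14.2). Apply it to $E=\{a_{t,1}=1\}$ conditionally on $X_t=x\in B$, recalling that $X_t$ is independent of the past. Summing over $t$ gives
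$$\Delta_0+\Delta_v\ge\tfrac12\,\nu\kappa\,T\,P_X(B)\,e^{-J}. \tag{17}$$
From now on, suppose that the policy attains $(R_T,U_T)$.

**Necessity of the first condition.** Let $X$ be uniform on the unit ball. For $0<\epsilon\le1/576$, take $v(x)=24\sqrt\epsilon\,x_2$ and
$$B=\Big\{\epsilon\le y\le2\epsilon,\quad x_2\ge\sqrt\epsilon/2,\quad\sum_{i\ge2}x_i^2\le\epsilon\Big\}.$$
This set lies in the ball, has probability proportional to $\epsilon^{(n+1)/2}$, and allows $\kappa=4\epsilon$. On the ball, $x_2^2\le1-x_1^2\le2y$, so (16) gives $J\le36\epsilon\Delta_0/\nu$. By (17), there is a $c>0$ independent of $T$ and $\epsilon$ such that
$$\Delta_0+\Delta_v\ge c\,T\,\epsilon^{(n+3)/2}\exp(-36\epsilon\Delta_0/\nu). \tag{18}$$

Suppose that $R_T=O(\log T)$ along a subsequence. Then $\Delta_0=O(\log T)$ along it, and we can fix $\epsilon$ so small that the exponential in (18) is at least $T^{-1/2}$. The right side of (18) is then $\Omega(\sqrt T)$. Both instances are now fixed, so the left side is $O(\log T)$, a contradiction.

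Taking instead $\epsilon=1/(576R_T)$ in (18) gives the bound $U_T=\Omega(T/R_T^{(n+3)/2})$ stated in Section 4.

**Necessity of the second condition.** Let $R'_T=\min\{R_T,U_T\}$, so that the regret on each instance is $O(R'_T)$. If the second condition in (4) fails, then $U_T(R'_T)^2/T\to0$ along some sequence $T_j\to\infty$. Put
$$\epsilon_j=(U_{T_j}/T_j)^{1/4}(R'_{T_j})^{-1/2}.$$
Then
$$R'_{T_j}\epsilon_j\to0\qquad\text{and}\qquad T_j\epsilon_j^2/U_{T_j}\to\infty. \tag{19}$$
In particular, $\epsilon_j\to0$. Passing to a subsequence, we may assume that $\epsilon_1\le1/12$ and $2\epsilon_{j+1}\le\min\{\epsilon_j/2,\,1/T_j\}$.

Let $X$ be uniform on
$$\Big\{x\in[-1,1]^n:\ 1-|x_1|\in[\tfrac12,1]\cup\bigcup_j[\epsilon_j,2\epsilon_j]\Big\}.$$
This is a single distribution, the same for all $j$. The density of $X_1$ lies between $\frac12$ and $1$ wherever it is positive.

At horizon $T_j$, take $v\equiv12\epsilon_j$, $B=\{\epsilon_j\le y\le2\epsilon_j\}$ and $\kappa=4\epsilon_j$. We have $P_X(B)\ge\epsilon_j/2$ and $P_X(y<\epsilon_j)\le2\epsilon_{j+1}\le1/T_j$. Hence (16) gives
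$$J\le18\epsilon_j^2\Big(1+\frac{\Delta_0}{4\nu\epsilon_j}\Big).$$
The base instance is fixed, so $\Delta_0=O(R'_{T_j})$, and (19) shows that $J\to0$. Then (17) yields
$$\Delta_0+\Delta_v\ge(1-o(1))\,\nu\,T_j\epsilon_j^2 .$$
By (19), the right side is not $O(U_{T_j})$. This contradicts the uniform guarantee. ∎
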